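# On the exact optimality of asynchronous Newton-iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [16] M. Pott introduced Newton-iterative methods whose inner iterations, function values and partial derivatives are computed asynchronously, and proved their local convergence. We determine what such delayed information can achieve far from the solution. We consider maps with a Lipschitz Jacobian that contract towards their fixed point in a weighted maximum norm. Given bounds $\omega$, $L$, $R$ for the contraction factor, the Lipschitz constant and the initial error, a modification of Pott's method converges under every admissible schedule, with error bounds given by an explicit recursion. Suppose that function and Jacobian are evaluated at the same points, and that each processor's block is large compared with the number of queries. Then these bounds *equal* the minimax error of the deterministic methods subject to the schedule, for every processor at every time. With older Jacobians they are optimal up to a factor 2 in $L$. For smooth convex Bellman operators, started at a subsolution and with function and Jacobian evaluated together, the iteration needs no constants. There Pott's method with a running maximum gives enclosures whose midpoints are exactly minimax in the limit of large dimension. The same holds for Newton's method if linear algebra is free.

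Key words: Asynchronous iterations, Newton-iterative methods, minimax error, policy iteration.

AMS(MOS) subject classification. 65H10, 65Y05, 65Y20.

## 1 Introduction

Asynchronous iterations go back to Chazan and Miranker [5] and Baudet [2]. El Tarazi [8] proved their convergence for operators that contract towards a fixed point in a weighted maximum norm. Each step of such an iteration costs a function evaluation. Following Sherman [18], Pott [16] replaced most of these evaluations by linear inner steps. For a system $F(x)=0$, a fixed splitting matrix $B$ and $T(x):=x-B^{-1}F(x)$, his step is

$$x_i:=T_i(z)+M(y-z). \tag{1}$$

Here $y$ is a recent approximation, $z$ is an older one, and $M$ is a delayed approximation of $T_i'$. His results are local and asymptotic. We ask whether (1) can be made globally convergent without synchronization, and how close it then comes to the best possible use of the same information. We show that, after a small change, it is exactly optimal in high dimension whenever $M=T_i'(z)$.

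After a scaling and a translation, $\|\cdot\|$ is the maximum norm and the initial vector is $0$. Matrices carry the row sum norm. We fix $0<\omega<1$ and $L,R>0$, and put
$$\mu:=1-\omega,\qquad Q:=\{x\in\mathbb R^n \mid \|x\|\le R\},\qquad e:=(1,\dots,1)^t .$$
Vectors are split into blocks $x_l\in\mathbb R^{n_l}$, $l=1,\dots,P$, one for each processor. The block $T_i$ depends only on the blocks in a given nonempty set $N_i\subset\{1,\dots,P\}$.

**Definition 1.1** The class $\mathcal T$ consists of the $C^1$-maps $T:Q\to\mathbb R^n$ with this block structure and with a fixed point $\xi\in Q$, such that
$$\|T(x)-\xi\|\le\omega\|x-\xi\|,\qquad \|T'(x)-T'(y)\|\le L\|x-y\|\qquad\forall\,x,y\in Q. \tag{2}$$

The first inequality is El Tarazi's condition. We do not assume that $R$ is small.

**Definition 1.2** A *schedule* assigns to each step $j\in\mathbb N_0$

- a processor $\pi(j)$,
- reading times $s_l(j)\le j$ for $l\in N_{\pi(j)}$,
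- two steps $g(j)\le f(j)\le j$ of the same processor $\pi(j)$.

Along the steps of each processor, $s_l$, $f$ and $g$ are nondecreasing. The schedule is *admissible* if every processor occurs infinitely often and $s_l(j),f(j)\to\infty$. It is *paired* if $g=f$.

Step $j$ leads from time $j$ to time $j+1$. It uses block $l$ as it was at time $s_l(j)$, a function value requested at step $f(j)$, and a Jacobian requested at step $g(j)$. Delays may be unbounded and reads inconsistent. Monotonicity means that overtaken messages are discarded. The condition $g\le f$ means that a derivative is held back until an equally recent function value has arrived.

**Definition 1.3** Fix a schedule and integers $p\ge K$. A *method* acts as follows. At each time $t<K$ it names vectors in the spaces $\mathbb R^{n_l}$, at most $p$ per block in total. These are arbitrary deterministic functions of the schedule and of the answers of all steps before $t$. Let $V_l(t)$ be the set named for block $l$ up to time $t$, and
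$$W_j:=\prod_{l\in N_{\pi(j)}}V_l(s_l(j)).$$
With $i=\pi(j)$, the *answer* of step $j$ consists of all
$$T_i(z)\quad(z\in W_{f(j)}),\qquad\qquad T_i'(h)\,d\quad(h\in W_{g(j)},\ d\in W_j) \tag{3}$$
with $z,h$ in the domain of $T_i$. After $K$ steps the method returns a vector $\tilde x$. The *minimax error* of block $i$ on a class $\mathcal C$ is
$$E_i(K,\mathcal C):=\inf_{\text{methods}}\ \sup_{T\in\mathcal C}\ \|\tilde x_i-\xi_i\| .$$

Thus a method has unlimited memory and computing power, and it sees the results of all processors at once. The schedule only requires that block $l$ of an argument be fixed by the time at which it is read. Methods that receive whole Jacobian matrices are treated in Theorem 3.4.

The main results, Theorems 3.2 and 3.3, give the minimax error for every paired schedule in high dimension. The closest earlier results that we know concern sequential methods.

- Jang and Ryu [10] show that derivatives do not improve the factor $\omega^K$ for smooth Euclidean contractions. Their initial error is chosen large in terms of $L$ and $\omega$. In the maximum norm we find the minimax error for every $R$, and the analogue of their result is the limit $R\to\infty$.
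- Sharp bounds for fixed point methods without derivatives are given in [14] and [4].
- For damped Newton methods, Polyak and Tremba [15] bound the phase before quadratic convergence by $2L\|F(0)\|/\mu^2$ steps when $\|F'^{-1}\|\le1/\mu$. For related lower bounds see [20]. If $F=I-T$ for an $\omega$-contraction $T$ with $\|\xi\|=R$, this number is at least $2LR/\mu$. The leading term in Corollary 3.5 is its square root.
- Reuse of old Hessians in minimization is studied in [7] and [21].

Several ingredients are borrowed. Nested boxes are a standard tool for asynchronous iterations [3], and enclosures were computed asynchronously in [9]. Newton steps restricted to a box appear in [6]. Lemma 2.4(i) is a form of the intersection property of cubes [1]. The lower bounds use a resisting oracle [11] and, as in [10], chains of functions that are flat at zero.

## 2 Consistent approximations, radii and nested cubes

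The first definition is the strong consistency of [16], without a difference parameter.

**Definition 2.1** A matrix $M$ is a *consistent approximation* of $T_i'$ at the points $h^1,\dots,h^m$ if
$$\|T_i'(x)-M\|\le L\max_k\|x-h^k\|\qquad\forall\,x\in Q .$$

**Example 1:** By (2), $M=T_i'(h)$ is consistent at $h$. Suppose that in each row the Lipschitz constants of the partial derivatives add up to at most $L$. Then every entry of $M$ may be evaluated at its own point.

**Definition 2.2** For $0\le a\le b\le c$ let
$$\Phi(a,b,c):=\omega a+\int_a^b\min\{\omega,\,L(c-t)\}\,dt . \tag{4}$$
The *radii* of a schedule are given by $\rho_l(0):=R$ and
$$a_j:=\max_{l\in N_{\pi(j)}}\rho_l(s_l(j)),\qquad
\rho_i(j+1):=\begin{cases}\Phi(a_j,a_{f(j)},a_{g(j)}),& i=\pi(j),\\ \rho_i(j),& i\ne\pi(j).\end{cases} \tag{5}$$
The *lower radii* $\underline\rho_l(j)$ and $\underline a_j$ are formed in the same way with
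$$\underline\Phi(a,b,c):=\Phi\big(a,b,\tfrac{b+c}2\big).$$
A superscript, as in $\rho^{L/2}$, indicates that $L$ is replaced by another constant.

We shall use that
$$\Phi(a,b,b)=\omega a+\chi(b-a),\qquad \chi(\delta):=\int_0^\delta\min\{\omega,Lt\}\,dt=\max_{0\le q\le\omega}\Big(q\delta-\frac{q^2}{2L}\Big). \tag{6}$$

**Lemma 2.3** *Both kinds of radii are well-defined and nonincreasing in time, and $a_j$, $\underline a_j$ are nonincreasing along the steps of each processor. We have $\rho^{L/2}\le\underline\rho\le\rho$, and $\underline\rho=\rho$ for paired schedules. For admissible schedules $\rho_l(j)\to0$.*

**Proof:** The three partial derivatives of $\Phi$ are nonnegative on its convex domain. So $\Phi$ and $\underline\Phi$ are isotone, and both are at most $\omega b$.

Suppose that the radii are nonincreasing up to time $j$. The monotonicity of the $s_l$ shows that the numbers $a_k$ do not increase along the steps $k\le j$ of $\pi(j)$. Hence the triple in (5) is ordered, and it is componentwise at most the triple of the preceding step of $\pi(j)$. Therefore $\rho_{\pi(j)}(j+1)\le\rho_{\pi(j)}(j)$. At a first step this follows from $\Phi\le\omega R$. The same argument applies to the lower radii.

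For $t\le b$ we have $\frac12(c-t)\le\frac{b+c}2-t\le c-t$. So $\Phi^{L/2}\le\underline\Phi\le\Phi$, and $\underline\Phi=\Phi$ if $b=c$. The comparisons follow by induction.

For an admissible schedule, $\rho^*:=\max_l\lim_j\rho_l(j)$ satisfies $\rho^*\le\omega\rho^*$, since $\Phi\le\omega b$. □

For a vector $x$, let $\operatorname{cut}(x,\delta)$ be obtained by projecting each coordinate onto $[-\delta,\delta]$. The next lemma shows that the linearization error can be controlled by the *differences* of successive error bounds.

**Lemma 2.4** *(i) Let $\|y-\xi\|\le a'$ and $\|x-\xi\|\le a\le a'$. Then $y^+:=y+\operatorname{cut}(x-y,a'-a)$ satisfies*
$$\|y^+-\xi\|\le a,\qquad \|y^+-y\|\le a'-a .$$

*(ii) Let $T\in\mathcal T$, $a\le b\le c$, and let $y,z\in Q$ satisfy*
$$\|y-\xi\|\le a,\qquad \|z-\xi\|\le b,\qquad \|y-z\|\le b-a .$$
*Let $M$ be consistent at points $h^k$ with $\|z-h^k\|\le c-b$. Put*
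$$\delta:=\min\{b-a,\ (\omega/L-c+b)^+\},\qquad \theta(a,b,c):=\frac{\delta}{b-a}\quad(:=1\text{ if }a=b). \tag{7}$$
*Then $\|T_i(z)+\theta M(y-z)-\xi_i\|\le\Phi(a,b,c)$.*

**Proof:** (i) It suffices to consider one coordinate. If nothing is cut, then $y^+=x$. If $x>y+a'-a$, then
$$\xi-a\le y+a'-a=y^+<x\le\xi+a .$$
The remaining case is symmetric.

(ii) The point $w:=z+\theta(y-z)\in Q$ satisfies $\|w-z\|\le\delta$ and $\|w-\xi\|\le(1-\theta)b+\theta a=b-\delta$. Hence $\|T_i(w)-\xi_i\|\le\omega(b-\delta)$. Moreover,
$$\|T_i(w)-T_i(z)-M(w-z)\|\le\int_0^1L(c-b+t\delta)\,\delta\,dt=\int_{b-\delta}^bL(c-t)\,dt .$$
By the choice of $\delta$, the two bounds add up to (4). □

The following functions will be the links of the worst-case maps.

**Lemma 2.5** *Given $0\le a\le b\le c$, put*
$$q:=\min\big\{\omega,\ L\big(\tfrac{b+c}2-a\big)\big\},\qquad \psi(t):=\int_0^{t^+}\min\{q,L\tau\}\,d\tau,$$
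$$\varphi(\alpha,\beta,\gamma):=(\omega-q)\alpha+\psi\Big(\frac{\gamma+\beta}2\Big)-\psi\Big(\frac{\gamma-\beta}2\Big). \tag{8}$$
*Then:*

*(i) $\|\nabla\varphi(u)\|_1\le\omega$ and $\|\nabla\varphi(u)-\nabla\varphi(\tilde u)\|_1\le L\|u-\tilde u\|$ on $\mathbb R^3$.*

*(ii) $\varphi(\alpha,0,\gamma)=(\omega-q)\alpha$ and $\nabla\varphi(\alpha,0,0)=(\omega-q,0,0)$.*

*(iii) $\varphi(a,b,c)=\underline\Phi(a,b,c)$.*

**Proof:** With $\psi'_\pm:=\psi'(\frac{\gamma\pm\beta}2)$ we have
$$\nabla\varphi=\Big(\omega-q,\ \frac{\psi'_++\psi'_-}2,\ \frac{\psi'_+-\psi'_-}2\Big).$$
The function $\psi'$ has values in $[0,q]$ and Lipschitz constant $L$. So (i) follows from the identity $\frac12|s+t|+\frac12|s-t|=\max\{|s|,|t|\}$. Part (ii) follows from (8) and $\psi'(0)=0$.

For (iii) let $c':=\frac{b+c}2$. Then
$$\varphi(a,b,c)=(\omega-q)a+\int_0^b\min\{q,L(c'-t)\}\,dt .$$
The integrand equals $q$ for $t\le a$, and $\min\{\omega,L(c'-t)\}$ for $t\ge a$. □

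To count evaluations, let $\nu(t_0,\eta)$ be the first index $k$ with $t_k\le\eta$ in the positive sequence defined by
$$t_k=t_{k+1}+\sqrt{t_{k+1}} . \tag{9}$$
Since $t+\sqrt t$ is increasing, this sequence dominates every nonnegative sequence that starts at or below $t_0$ and satisfies (9) with "$\ge$".

**Lemma 2.6** *For $t_0\ge1$ and $0<\eta\le\frac12$,*
$$\nu(t_0,\eta)=2\sqrt{t_0}+\log_2\log_2(1/\eta)+O(\log 2t_0),$$
*with an absolute constant.*

**Proof:** Put $u_k:=\sqrt{t_k}$ and $\Delta_k:=u_k-u_{k+1}$. Then (9) reads $1=2\Delta_k+\Delta_k^2/u_{k+1}$, so $\Delta_k\le\frac12$. As long as $u_{k+1}\ge1$, we get $\Delta_k^2/u_{k+1}\le\Delta_k/u_k\le\log(u_k/u_{k+1})$.

Let $m$ be the last index with $t_m\ge1$. Then $t_m<2$, and summation gives $m=2\sqrt{t_0}+O(\log2t_0)$. For $k\ge m$ we have $t_k^2/4\le t_{k+1}\le t_k^2$, and $t_{m+2}\in[\frac1{64},\frac12]$. Hence $2^i\le\log_2(1/t_{m+2+i})\le8\cdot2^i$ for all $i\ge0$, and the claim follows. □

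Finally we introduce a class of convex M-systems.

**Definition 2.7** The class $\mathcal B$ of *smooth Bellman operators* consists of the $C^1$-maps $T:\mathbb R^n\to\mathbb R^n$ with the given block structure and convex coordinate functions, such that
$$T'(x)\ge0,\qquad T'(x)e=\omega e,\qquad \|T'(x)-T'(y)\|\le L\|x-y\|\qquad\forall\,x,y,$$
and such that $T(0)\ge0$ and $\xi\le Re$.

These maps are isotone contractions, so $T(x)\ge x$ implies $x\le\xi$. In particular $\xi\ge0$.

**Example 2:** For rewards $r_{k\alpha}\ge0$ and probability rows $v_{k\alpha}$, the map with coordinates
$$\tau\log\sum_\alpha\exp\big((r_{k\alpha}+\omega\, v_{k\alpha}x)/\tau\big)$$
belongs to $\mathcal B$ with $L=\omega^2/\tau$ and any $R\ge\|\xi\|$. Newton's method is then regularized policy iteration (compare [17]), and (1) is asynchronous modified policy iteration. Without a monotonicity condition, asynchronous policy iteration may cycle [19].

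## 3 Main results

In the following method every block is sent together with one number, its radius. Each processor keeps a private cube containing $\xi$, with centre $y_j$ and radius $a_j$, and moves the centre only so far that its cubes stay nested. All its evaluations are requested at these centres.

**Algorithm: Asynchronous Newton-iterative method with nested cubes**

Start with $x(0)=0$ and $\rho_l(0)=R$. At step $j$ let $i=\pi(j)$. Let $(y^-,a^-)$ be the centre and radius from the preceding step of processor $i$, or $(0,R)$ if there is none. Centres consist only of the blocks in $N_i$.

1. Read $\hat x_l:=x_l(s_l(j))$ and $\rho_l(s_l(j))$ for $l\in N_i$, and form $a_j$ by (5).
2. Put $y_j:=y^-+\operatorname{cut}(\hat x-y^-,\,a^--a_j)$.
3. Let $M_j$ be consistent at centres $y_k$ of processor $i$ with $g(j)\le k\le f(j)$. Put
$$x_i(j+1):=T_i(y_{f(j)})+\theta(a_j,a_{f(j)},a_{g(j)})\;M_j\,(y_j-y_{f(j)}), \tag{10}$$
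and form $\rho_i(j+1)$ by (5). The other blocks are unchanged.

**Theorem 3.1** *For every $T\in\mathcal T$ and every schedule the Algorithm is well-defined, and*
$$\|x_i(j)-\xi_i\|\le\rho_i(j)\qquad\forall\,i,j. \tag{11}$$
*In particular, it converges to $\xi$ under every admissible schedule.*

**Proof:** In a step of processor $i$ we restrict all vectors to the blocks in $N_i$. The bounds (2) for $T_i$ remain valid, as one sees by filling the other blocks with those of $\xi$.

Assume (11) up to time $j$, and $\|y_k-\xi\|\le a_k$ for $k<j$. Then $\|\hat x-\xi\|\le a_j\le a^-$, and Lemma 2.4(i) gives $\|y_j-\xi\|\le a_j$. Adding the displacements of the centres, we obtain
$$\|y_k\|\le R-a_k,\qquad \|y_k-y_{k'}\|\le a_{k'}-a_k$$
for all steps $k'\le k\le j$ of processor $i$. So the centres lie in $Q$, and Lemma 2.4(ii) applies with $y=y_j$ and $z=y_{f(j)}$. This proves (11) at time $j+1$. Convergence follows from Lemma 2.3. □

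**Theorem 3.2** *Let any schedule be given, and let $n_l\ge(K+1)(p+1)$ for all $l$. Then for every $i$*
$$\rho_i^{L/2}(K)\ \le\ \underline\rho_i(K)\ \le\ E_i(K,\mathcal T)\ \le\ \rho_i(K). \tag{12}$$
*In particular, for every paired schedule*
$$E_i(K,\mathcal T)=\rho_i(K).$$
*The lower bound already holds for maps that are $\omega$-contractions on all of $\mathbb R^n$.*

**Proof:** Take $M_j=T_{\pi(j)}'(y_{g(j)})$ in the Algorithm. The radii depend only on the schedule. Hence block $l$ of $y_j$ is determined by the $x_l(t)$ with $t\le s_l(j)$, and can be named at time $s_l(j)$. So the Algorithm is a method in the sense of Definition 1.3, and Theorem 3.1 gives the upper bound. By Lemma 2.3 it remains to prove the middle inequality. Fix a method.

*Cells.* In block $l$ we reserve disjoint groups of $p+1$ coordinates, called cells. There is one initial cell, and one cell $D(j)$ for each step $j<K$ of processor $l$. The *current* cell of block $l$ at time $t$ is $D(j)$ for the last step $j<t$ of processor $l$, or the initial cell if there is no such step.

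A cell is *closed* at the last time $t\le K$ at which it is current. This happens after the method has named its vectors at time $t$, and before step $t$ is answered. When closing a cell $C$, we choose a row $\lambda_C$ with $\|\lambda_C\|_1=1$ that annihilates the $C$-parts of all vectors named so far. This is possible because there are at most $p$ of them. We also choose $\sigma_C\in\{-1,1\}^{p+1}$ with $\lambda_C\sigma_C=1$, and put $u_C(x):=\lambda_Cx_C$.

For each step $j$ choose $l\in N_{\pi(j)}$ with $\underline a_j=\underline\rho_l(s_l(j))$. Let $C(j)$ be the current cell of block $l$ at time $s_l(j)$, and write $u_j:=u_{C(j)}$. This cell is closed no earlier than $s_l(j)$. By the monotonicity of $s_l$,
$$u_j=0\ \text{ on } W_k\qquad\text{for all steps }k\le j\text{ of processor }\pi(j). \tag{13}$$

*The map.* Let $\varphi_j$ be the function (8) for the triple $(\underline a_j,\underline a_{f(j)},\underline a_{g(j)})$. The cells and the $\varphi_j$ depend only on the schedule. Define
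$$T(x)_C:=R\,\sigma_C\quad(C\text{ initial}),\qquad
T(x)_{D(j)}:=\varphi_j\big(u_j(x),u_{f(j)}(x),u_{g(j)}(x)\big)\,\sigma_{D(j)}, \tag{14}$$
and let all other coordinates of $T$ be zero.

This map has the required block structure. Since $|u_C(x)|\le\|x\|$, Lemma 2.5(i) shows that it is an $\omega$-contraction whose Jacobian has Lipschitz constant $L$. By Lemma 2.5(iii) and induction on time, its fixed point satisfies $u_j(\xi)=\underline a_j$ and
$$\xi_C=\underline\rho_l(t)\,\sigma_C\qquad\text{if $C$ is current in block $l$ at time $t$.} \tag{15}$$
Hence $T\in\mathcal T$.

*The answers.* We must check that the construction is not circular: the answer of step $k$ must not depend on the choices made at cells closed after time $k$. Consider the cells of block $\pi(k)$.

First take $D(j)$ with $j\ge k$. If $z\in W_{f(k)}$, then $u_j(z)=u_{f(j)}(z)=0$ by (13). If $h\in W_{g(k)}$ and $d\in W_k$, then $u_{f(j)}(h)=u_{g(j)}(h)=0$ and $u_j(d)=0$. By Lemma 2.5(ii), all values and products (3) vanish on $D(j)$.

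Every other cell of this block has been closed by time $k$, so its sign vector is known. Its part of (3) involves the functionals $u_C$ only through their values on named vectors. If $C$ is already closed, these values are known. Otherwise they will be zero, whichever $\lambda_C$ is chosen later.

Thus every answer is determined when it is due, and it agrees with the final map (14).

*Conclusion.* The current cell $C$ of block $i$ at time $K$ is closed after the last answer, when $\tilde x$ is already determined. Replacing $(\lambda_C,\sigma_C)$ by $(-\lambda_C,-\sigma_C)$ if necessary, we make the product of the first coordinates of $\sigma_C$ and $\tilde x_C$ nonpositive. Then (15) gives $\|\tilde x_i-\xi_i\|\ge\underline\rho_i(K)$. □

On the class $\mathcal B$, neither radii nor damping are needed. Starting again from $0$, consider Pott's step with a running coordinatewise maximum:
$$y_j:=\max\{y^-,\hat x\},\qquad x_i(j+1):=T_i(y_{f(j)})+T_i'(y_{f(j)})(y_j-y_{f(j)}). \tag{16}$$

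**Theorem 3.3** *Let the schedule be paired.*

*(i) For $T\in\mathcal B$, the iterates (16) satisfy $0\le\xi_i-x_i(j)\le\rho_i^{L/4}(j)\,e$.*

*(ii) If $m>p$ and $n_l>(K+1)m$ for all $l$, then*
$$\tfrac12\,\rho_i^{L/4}(K)-\frac{R(p+1)}{2\mu m}\ \le\ E_i(K,\mathcal B)\ \le\ \tfrac12\,\rho_i^{L/4}(K).$$

*So the midpoint of the enclosure in (i) is exactly minimax in the limit of large blocks.*

**Proof:** (i) Let $z\le y\le\xi$ with $\xi-y\le ae$, $\xi-z\le be$ and $a\le b$. Let $S$ be a coordinate function of $T$, and put
$$v:=S'(z),\qquad v^*:=S'(\xi),\qquad w:=(v^*-v)^+,\qquad q:=\|w\|_1 .$$
The rows $v$ and $v^*$ are nonnegative with sum $\omega$. Hence $0\le w\le v^*$, $q\le\omega$ and $\|v^*-v\|_1=2q$.

A convex function on $\mathbb R^n$ whose gradient has Lipschitz constant $L$ from the maximum norm to the 1-norm satisfies
$$S(z)\ge S(\xi)+v^*(z-\xi)+\frac{\|v^*-v\|_1^2}{2L},$$
see [12, Theorem 2.1.5]. Using this, $y-z\ge0$ and (6), we get
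$$\begin{aligned}
S(\xi)-S(z)-v(y-z)&\le v^*(\xi-y)+(v^*-v)(y-z)-2q^2/L\\
&\le (v^*-w)(\xi-y)+w(\xi-z)-2q^2/L\\
&\le \omega a+q(b-a)-2q^2/L\ \le\ \Phi^{L/4}(a,b,b).
\end{aligned} \tag{17}$$
The left side is nonnegative, because $S(z)+v(y-z)\le S(y)\le S(\xi)$.

In (16) we have $y_{f(j)}\le y_j$. If (i) holds up to time $j$, then also $0\le\xi-y_k\le a_k^{L/4}e$ for $k\le j$. So (17) gives (i) at time $j+1$.

(ii) The upper bound follows from (i). For the lower bound we repeat the proof of Theorem 3.2 with $L/4$ in place of $L$ and with cells of size $m$.

Let $\bar x_C$ denote the mean of the coordinates of $x_C$. When closing $C$, choose a probability row $\lambda_C$ with at most $p+1$ nonzero entries, such that $\lambda_Cx_C=\bar x_C$ for all vectors named so far. Such a row exists by Carathéodory's theorem in $\mathbb R^p$. Let $\sigma_C$ be the indicator vector of its support, and put $u_C(x):=\lambda_Cx_C-\bar x_C$. Then (13) holds again.

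Let $q_j,\psi_j$ be as in Lemma 2.5, so that $\varphi_j(\alpha,\beta,\beta)=(\omega-q_j)\alpha+\psi_j(\beta)$. Define
$$T(x)_{D(j)}:=\big[(\omega-q_j)\bar x_{C(j)}+q_j\bar x_{C(f(j))}\big]e+\big[(\omega-q_j)u_j(x)+\psi_j(u_{f(j)}(x))\big]\sigma_{D(j)}. \tag{18}$$
For each block $l$ fix a coordinate $o$ that lies in a block of $N_l$ but in no cell. On the initial cell $C$ of block $l$ put $T(x)_C:=\omega x_oe+R\sigma_C$. The coordinates of block $l$ outside the cells are mapped to $\omega x_o$.

All coordinate functions are convex. Since $0\le\psi_j'\le q_j$, their gradients are nonnegative with sum $\omega$. Each $u_C$ has 1-norm at most 2, and $\psi_j'$ has Lipschitz constant $L/4$. So $T'$ has Lipschitz constant $L$. Also $T(0)\ge0$.

The fixed point vanishes outside the cells and equals $R\sigma_C$ on the initial cells. The functions (18) vanish at $0$ and depend only on earlier cells, so $\xi\le Re$ by induction. Thus $T\in\mathcal B$.

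The first bracket in (18) depends on none of the choices. Therefore the answers are determined when due, as before.

On each cell we have $\xi_C=\beta_Ce+\tau_C\sigma_C$. Here $\tau_C=R$ for initial cells, and $\tau_{D(j)}$ is the second bracket of (18) at $\xi$. Inductively $0\le\tau_C\le R$ and
$$u_C(\xi)=\tau_C\Big(1-\frac{\|\sigma_C\|_1}{m}\Big)\ \ge\ \tau_C-\frac{R(p+1)}m .$$
The function $\varphi_j(\alpha,\beta,\beta)$ is isotone with Lipschitz constant $\omega$. Another induction therefore gives
$$\tau_C\ge\rho_l^{L/4}(t)-\frac{R(p+1)}{\mu m}\qquad\text{if $C$ is current in block $l$ at time $t$.}$$

Finally let $C$ be current in block $i$ at time $K$. Replacing $\sigma_C$ by $0$ gives a second map in $\mathcal B$, with the same answers and the same $\beta_C$. The two fixed points differ by $\tau_C$ in a coordinate of $C$. So the method has error at least $\tau_C/2$ on one of the two maps. □

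If only $T'(x)e\le\omega e$ is assumed, then still $\|v^*-v\|_1\ge q$. Part (i) then holds with $L$ in place of $L/4$.

As in [18] and [16], one may regard the inner iterations as free and count only evaluations. For this let $P=1$ and $s_1(j)=f(j)=j$, and let the answer (3) contain the *whole matrices* $T'(h)$, $h\in W_{g(j)}$. Denote the resulting minimax error by $E^*(K,\mathcal C)$. Define
$$r_0:=R,\qquad r_{j+1}=\Phi(r_{j+1},r_j,r_{g(j)}),\quad r_{j+1}\in[0,r_j], \tag{19}$$
and define $\underline r_j$ likewise with $\underline\Phi$. The solution is unique, because $\Phi(\cdot,b,c)$ is an isotone $\omega$-contraction of $[0,b]$.

**Theorem 3.4** *(i) If $n\ge(K+1)(p+1)$, then $\underline r_K\le E^*(K,\mathcal T)\le r_K$. If $g(j)=j$ for all $j$, then $E^*(K,\mathcal T)=r_K$, where*
$$\mu\, r_{j+1}=\chi(r_j-r_{j+1}). \tag{20}$$

*(ii) Let $g(j)=j$ for all $j$. For $T\in\mathcal B$, the undamped Newton iterates $x^j$ for $x-T(x)=0$ with $x^0=0$ satisfy*
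$$0\le\xi-x^j\le r_j^{L/4}\,e .$$
*Moreover, $E^*(K,\mathcal B)\to\frac12r_K^{L/4}$ as $n\to\infty$.*

**Proof:** (i) Between two evaluations, repeat the steps of the Algorithm infinitely often, with $b=r_j$ and $c=r_{g(j)}$. The radii decrease from $r_j$ to $r_{j+1}$. The cubes are nested, so the centres converge. Their limit is within $r_{j+1}$ of $\xi$, and within $r_j-r_{j+1}$ of the last evaluation point. Taking it as the next evaluation point preserves the hypotheses of Lemma 2.4. This proves the upper bound.

For the lower bound use the cells of Theorem 3.2. Now $C(j)$ is closed at time $j$. Form $q_j$ and $\varphi_j$ for the triple $(\underline r_{j+1},\underline r_j,\underline r_{g(j)})$, and replace the second formula of (14) by
$$T(x)_{D(j)}:=(\omega-q_j)\,x_{D(j)}+\varphi_j\big(0,u_j(x),u_{g(j)}(x)\big)\,\sigma_{D(j)} .$$
A coordinate $\zeta$ of $x_{D(j)}$, with corresponding sign $\sigma$, is mapped to $\sigma\varphi_j(\sigma\zeta,u_j(x),u_{g(j)}(x))$. So Lemma 2.5 gives $T\in\mathcal T$ and $\xi_{D(j)}=\underline r_{j+1}\sigma_{D(j)}$.

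In step $k$, by (13) and Lemma 2.5(ii), the cells $D(j)$ with $j\ge k$ contribute only their fixed diagonal term to the values and the matrices. The remaining rows involve only closed cells. The proof ends as before.

(ii) We have $(I-T'(x))^{-1}\ge0$ and $T(0)\ge0$. With convexity, induction gives $x^j\le x^{j+1}\le T(x^{j+1})$, and hence $x^{j+1}\le\xi$. This is the classical monotonicity of Newton's method [13, §13.3].

Put $\epsilon_j:=\|\xi-x^j\|$ and apply (17) with $z=x^j$, $y=x^{j+1}$. This gives
$$\epsilon_{j+1}\le\Phi^{L/4}(\epsilon_{j+1},\epsilon_j,\epsilon_j).$$
Since $\Phi$ is isotone and contracts in its first argument, $\epsilon_j\le r_j^{L/4}$ follows by induction.

For the lower bound use the proof of Theorem 3.3(ii). Form $q_j,\psi_j$ for $(r_{j+1}^{L/4},r_j^{L/4},r_j^{L/4})$, and replace (18) by
$$T(x)_{D(j)}:=(\omega-q_j)\,x_{D(j)}+q_j\bar x_{C(j)}\,e+\psi_j(u_j(x))\,\sigma_{D(j)} .$$
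The conditions on $T'$ are checked as there, and inductively $(\mu+q_j)\xi_{D(j)}\le q_jRe$. So $T\in\mathcal B$. The answers are determined as in (i). Finally,
$$\tau_{D(j)}=\frac{\psi_j(u_j(\xi))}{\mu+q_j},\qquad r_{j+1}^{L/4}=\frac{\psi_j(r_j^{L/4})}{\mu+q_j},\qquad \frac{q_j}{\mu+q_j}\le\omega .$$
Hence the estimate for $\tau_C$, and the argument with two maps, remain valid. □

The recursions yield explicit evaluation counts. The statements of necessity below refer to deterministic methods in the dimensions of Theorem 3.4(i).

**Corollary 3.5** *Consider the class $\mathcal T$ with free linear algebra.*

*(i) Let $LR\ge2\mu$ and $0<\varepsilon\le\mu/L$. The error $\varepsilon$ can be guaranteed with*
$$\nu\Big(\frac{LR}{2\mu},\frac{L\varepsilon}{2\mu}\Big)=\sqrt{\frac{2LR}{\mu}}+\log_2\log_2\frac{2\mu}{L\varepsilon}+O\Big(\log\frac{LR}{\mu}\Big)$$
*evaluations of $(T,T')$. If $LR\le\omega^2/(2\mu)$, no smaller number suffices.*

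*(ii) For all values of the parameters, the minimax error after $K$ evaluations of $(T,T')$ is at least $\omega^KR-\omega^2/(2\mu L)$.*

*(iii) Let $T$ be evaluated in $G$ steps, and $T'$ in $H$ prescribed ones among them, including the first. If the error $R/2$ is guaranteed, then*
$$G\ge\frac{\omega}{4\mu}\qquad\text{or}\qquad GH\ge\frac{LR}{64\mu}.$$
*Conversely, $G\ge(\log2)/\mu$ suffices. So does $GH\ge LR/(4\mu)$, if $H$ divides $G$ and the Jacobians are equally spaced.*

**Proof:** (i) Put $t_j:=Lr_j/(2\mu)$. Since $\chi(\delta)\le L\delta^2/2$, (20) gives (9) with "$\ge$". If $\mu R\le\omega^2/(2L)=\chi(\omega/L)$, then $r_j-r_{j+1}\le\omega/L$, and equality holds. Now apply Lemma 2.6.

(ii) Taking $q=\omega$ in (6) gives $r_{j+1}\ge\omega r_j-\omega^2/(2L)$. Iterate this inequality.

(iii) Consider a run of $m$ steps that use the same latest Jacobian. Let $\Delta$ and $\underline\Delta$ be the decreases of $r$ and $\underline r$ during the run. Adding the equations (19), and using $\underline\Phi\ge\Phi^{L/2}$, gives
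$$m\mu\, r_G\le\chi(\Delta)\le\tfrac L2\Delta^2,\qquad\qquad \chi^{L/2}(\underline\Delta)\le m\mu R .$$
The second inequality implies $\underline\Delta\le2\sqrt{m\mu R/L}+m\mu R/\omega$. Summing over the $H$ runs with the Cauchy–Schwarz inequality, we obtain
$$R-\underline r_G\le2\sqrt{GH\mu R/L}+G\mu R/\omega .$$
This proves the necessary condition.

Conversely, $r_G\le\omega^GR\le e^{-\mu G}R$. If all runs have length $m=G/H$ and $r_G>R/2$, the first inequality gives $R/2>H\sqrt{m\mu R/L}$, that is, $GH<LR/(4\mu)$. □

We return to the asynchronous setting. The last result is a global form of the principle behind [18] and [16]: evaluations may become rare while the inner iteration keeps almost its full speed. Each processor decides on its own when to evaluate.

**Corollary 3.6** *Let $T\in\mathcal T$, $0<\kappa<1$, and let $\pi$ and the $s_l$ be arbitrary as in Definition 1.2. In the Algorithm, let processor $i$ evaluate $T_i$ and $T_i'$ at $y_j$, for use from step $j$ on, in its first step and whenever*
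$$\tfrac L2\,(b-a_j)^2>\kappa\mu\,a_j ,$$
*where $b$ is the radius of the cube at its last evaluation. Then*
$$\rho_{\pi(j)}(j+1)\le(\omega+\kappa\mu)\,a_j\qquad\forall\,j. \tag{21}$$
*For each $\varepsilon>0$, every processor makes at most $\nu\big(\frac{LR}{2\kappa\mu},\frac{L\varepsilon}{2\kappa\mu}\big)$ evaluations in steps with $a_j>\varepsilon$.*

**Proof:** The rule ensures $\chi(a_{f(j)}-a_j)\le\kappa\mu a_j$ in every step. So (21) follows from (6). Let $b_0,b_1,\dots$ be the values of $a_j$ at the evaluations of one processor. Then $t_k:=Lb_k/(2\kappa\mu)$ satisfies (9) with "$\ge$", and $b_0\le R$. □

For comparison, evaluating in every step gives $\Phi(a_j,a_j,a_j)=\omega a_j$. By Theorem 3.2, no method with the same $\pi$ and $s_l$ improves on that recursion in high dimension.

**Remark:** The factor 2 in $L$ in (12) remains open for schedules that are not paired. We have not treated randomized methods or splitting matrices that vary during the iteration.
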